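# Block encoding any function of an unknown Hamiltonian without time reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which functions $f(H)$ of an unknown Hamiltonian can be block encoded when its dynamics $e^{-iHt}$ can be queried only for $t\ge0$. Suppose that $H$ is traceless, has norm at most $1$, and has at most $m$ Pauli terms. We show that every continuous $f$ bounded by $1$ has a sharp error threshold, equal to its distance from the analytic functions bounded by $1$ on a half-plane. Above the threshold, the total evolution time needed is independent of the system. Below it, the optimal time is $\Theta(m)$, even if the circuit may leave arbitrary garbage. For general $n$-qubit Hamiltonians this is $\Theta(4^n)$. We give two applications. First, the least normalization with which $H$ itself can be block encoded to error $\epsilon$ in time $o(m)$ is $(4/\pi^2+o(1))\log(1/\epsilon)$. This improves the previous bound of $O(\log^2(1/\epsilon))$, and contrasts with the constant normalization available under time reversal. Second, evolution under $g(H)$ can be simulated at system-independent cost, for all times and accuracies, if and only if $g$ is operator monotone. The lower bound rests on a quantity, defined on superpositions of pseudo-Choi states, that no forward query can increase.

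## 1 Introduction

A basic way to use an unknown quantum system inside an algorithm is to convert its dynamics into a block encoding. If $e^{-iHt}$ is available for both signs of $t$, then $H$ can be block encoded with constant normalization [LC17, GSLW19], and any sufficiently smooth function can be applied to its eigenvalues [OKTM23]. Applying such a block encoding to half of a maximally entangled state prepares a pseudo-Choi state, which is a useful resource for Hamiltonian learning [CW23].

Most physical systems run only forward in time. Zhao [Zha25] showed that $H$ can still be block encoded in this setting, by truncating the series for the matrix logarithm. The price is a normalization of $O(1/\epsilon)$ at error $\epsilon$, or $O(2^p\epsilon^{-1/p})$ in a "galactic" variant. Kale and Kallaugher [KK26] lowered this to $O(\log^2(1/\epsilon))$. In all of these constructions the normalization diverges as $\epsilon\to0$.

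No absolute obstruction can explain this divergence. With enough forward evolution one can synthesize the reversed dynamics [JWB02, OKSM24], and then every function is available. However, the time this takes grows with the size of the system. We therefore ask: which functions of $H$ can be block encoded, and how accurately, in less time than it takes to reverse $H$?

We answer this question for every continuous function. At fixed error there is no intermediate regime. Apart from one critical value of the error, the task either has a cost independent of the system or is as expensive as time reversal.

### 1.1 Main results

Let $\mathcal H_{n,m}$ be the set of traceless $n$-qubit Hamiltonians with $\|H\|\le1$ and at most $m$ Pauli terms, where $m\le4^n-1$. The terms are unknown and need not be local. We use the discrete control model of [Zha25].

**Definition 1.1.** A *forward circuit* is a unitary
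$$B(H)=V_L(e^{-iHt_L}\otimes I)V_{L-1}\cdots V_1(e^{-iHt_1}\otimes I)V_0,\qquad t_j\ge0,$$
on the system and a finite-dimensional ancilla space $W$, where the unitaries $V_j$ do not depend on $H$. Its cost is $t_{\rm total}=\sum_jt_j$. Write $A(H)=B(H)(I\otimes|0\rangle)$. The circuit is an *$(\alpha,\epsilon)$-block encoding* of $f(H)$ if
$$\|f(H)-\alpha(I\otimes\langle0|)A(H)\|\le\epsilon\qquad\text{for all }H\in\mathcal H_{n,m}.$$
It is a *weak* block encoding if this holds with $\langle0|$ replaced by a unit vector $\langle\gamma_H|$ that may depend arbitrarily on $H$.

Our algorithms produce ordinary block encodings, while our lower bounds hold for weak ones. The weak notion allows unknown global phases and garbage, including the records of measurements and random choices.

**Definition 1.2.** The *Schur class* $\mathcal S$ consists of the analytic functions on $\mathbb C_-=\{\operatorname{Im}z<0\}$ with modulus at most $1$. We identify them with their boundary values. The *threshold* of a continuous function $f:[-1,1]\to\mathbb C$ is
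$$\delta(f)=\min_{S\in\mathcal S}\|S-f\|_{L^\infty[-1,1]}.$$

**Theorem 1.3 (Dichotomy).** *Fix $\epsilon>0$ and a continuous $f:[-1,1]\to\mathbb C$ with $|f|\le1$.*

1. *If $\epsilon>\delta(f)$, there is a $(1,\epsilon)$-block encoding of $f(H)$ with $t_{\rm total}=O(1)$ and $O(n)$ gates.*
2. *If $\epsilon<\delta(f)$, every weak $(1,\epsilon)$-block encoding of $f(H)$ has $t_{\rm total}=\Omega(m)$.*
3. *For every $\epsilon>0$, there is a $(1,\epsilon)$-block encoding of $f(H)$ with $t_{\rm total}=O(m)$.*

*The implied constants, and the value of $m$ beyond which item 2 applies, depend only on $f$ and $\epsilon$.*

The lower bound puts no limit on the number of queries, their time resolution, or the number of ancillas. It also holds if controlled forward evolutions are supplied.

For the function used to prepare pseudo-Choi states, we can compute the threshold almost exactly. Let $\epsilon_*(\alpha)=\alpha\,\delta(x/\alpha)$ be the critical error for block encoding $H$ with normalization $\alpha$.

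**Theorem 1.4 (Optimal normalization).** *Let $\alpha>1$, $b=1/\alpha$, and $q=\exp\bigl(-\pi^2/(4\operatorname{artanh}b)\bigr)$. Then*
$$\alpha q\,\frac{1-b^2}{1+bq}\;\le\;\epsilon_*(\alpha)\;\le\;\frac{\alpha q}{1-bq}.\tag{1}$$
*Consequently, the infimum of the $\alpha$ for which $H$ has an $(\alpha,\epsilon)$-block encoding with $t_{\rm total}=o(m)$ is*
$$\frac4{\pi^2}\Bigl(\log\frac1\epsilon+\log\log\frac1\epsilon\Bigr)+O(1)\qquad(\epsilon\to0).$$
*For each fixed $\eta>0$ and all small $\epsilon$, normalization $(4/\pi^2+\eta)\log(1/\epsilon)$ is achieved with $t_{\rm total}=O(\log(1/\epsilon))$ and $\operatorname{poly}(n,1/\epsilon)$ gates.*

For example, the time-reversal construction used in [Zha25] has $\alpha=\pi$ at every accuracy. By (1), $\epsilon_*(\pi)>10^{-3}$. Reproducing that block encoding to error $10^{-3}$ by forward evolution therefore takes time $\Omega(m)$.

Our last result concerns simulation. Recall that a real function $g$ is *operator monotone* on $[-1,1]$ if $X\preceq Y$ implies $g(X)\preceq g(Y)$ for all Hermitian matrices with spectra in that interval. Call a time $t\ge0$ *cheap* for $g$ if, for every $\epsilon>0$, forward circuits implement the channel of $e^{-itg(H)}$ to diamond-norm error $\epsilon$ with $t_{\rm total}$ bounded independently of $n$ and $m$.

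**Theorem 1.5 (Simulation without time reversal).** *Let $g:[-1,1]\to\mathbb R$ be continuous.*

1. *Every $t\ge0$ is cheap if and only if $g$ is operator monotone.*
2. *Otherwise, the cheap times are $\{0,t_0,2t_0,\dots\}$ for some $t_0\ge0$.*
3. *If $t$ is not cheap, the optimal evolution time is $\Theta(m)$ at every sufficiently small fixed error.*

Thus evolution under $\sqrt{I+H}$ or $\log(2I+H)$ is always cheap. Evolution under $H^3$ or $e^H$ is cheap at no positive time, although both functions are increasing. Evolution under $\arctan H$ is cheap exactly at even integer times.

### 1.2 Related work

**Block encodings from time evolution.** Table 1 compares the known constructions. The forward-time methods of [Zha25, KK26] take linear combinations of evolution operators, so their normalization is the $\ell_1$-norm of the coefficients. We use generalized quantum signal processing [MW24], for which the normalization is a supremum norm. The construction of [KK26] also has a relative Frobenius-norm guarantee, which we do not pursue. Bounded analytic functions are a familiar tool for constructing algorithms [MW24, Low26]. Our main contribution is the converse: no circuit does better until its evolution time reaches order $m$.

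| Reference | Access | Normalization | $t_{\rm total}$ |
|---|---|---|---|
| [LC17, GSLW19] | $\pm t$ | $\pi$ | $O(\log(1/\epsilon))$ |
| [Zha25] | $t\ge0$ | $O(2^p\epsilon^{-1/p})$, any $p\ge1$ | $O(\log^2(1/\epsilon))$ |
| [KK26] | $t\ge0$ | $O(\log^2(1/\epsilon))$ | $O(\log(1/\epsilon))$ |
| Here | $t\ge0$ | $(4/\pi^2+\eta)\log(1/\epsilon)$ | $O(\log(1/\epsilon))$ |
| Here | $t\ge0$ | $(4/\pi^2-\eta)\log(1/\epsilon)$ | $\Theta(m)$, optimal |

*Table 1: Block encodings of $H$ with small error $\epsilon$. In the last row, $\epsilon$ is fixed and $m$ grows.*

**Transforming unknown dynamics.** Odake, Kristjánsson, Taranto, and Murao [OKTM23] simulate $e^{-itg(H)}$ for smooth $g$ using both directions of time. Theorem 1.5 determines when their negative-time queries can be dropped. Z. Chen [Che26] studies very general transformations from forward pulses, with the dimension held fixed.

On the side of lower bounds, Odake, Yoshida, and Murao [OYM25] give a semidefinite program for *exact* transformations of a $d$-dimensional unitary. K. Chen, Yu, and Zhang [CYZ26] prove that approximate inversion needs $\Omega(d^2)$ queries, and they ask for a general framework for robust lower bounds. Theirs is the closest result to ours. Theorem 1.3 provides such a framework for functions of a Hamiltonian, including nonunitary targets, and it locates the exact error at which hardness begins. Their proof uses representation theory and Haar-random unitaries. Ours uses a different method, suited to continuous time and to a promise on the spectrum.

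**Time reversal in estimation and testing.** Polynomial separations between forward-only and reversible access are known for amplitude estimation [TW25] and Hamiltonian testing [ACC+26, ELZ26]. Our proof shares with adversary arguments, such as [BY23, ELZ26], the idea of tracking a progress measure over a superposition of inputs. The measure we use is exactly monotone. Evolution time enters only at the end, when we account for the garbage.

### 1.3 Technical overview

**The algorithms.** Each function $e^{-ixt}$ with $t\ge0$ lies in $\mathcal S$. Conversely, smoothing a Schur function gives a bounded polynomial in $e^{-i\tau x}$, which signal processing can implement. Below the threshold, we reverse $H$ using a random group of $O(m)$ Pauli operators.

**Why the converse needs a new argument.** It is tempting to vary one eigenvalue of $H$ and observe that the amplitudes of the circuit are analytic in it. This ignores the garbage, which also varies. Moreover, the Schur condition involves values outside $[-1,1]$, and a circuit with enough time can notice an eigenvalue that breaks the promise. We need an argument that stays inside the promise and remains valid up to time $d^2$, where $d=2^n$.

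**A monotone.** We place the whole matrix $H$ in superposition. Its conjugate momentum $P$ is then also a Hermitian matrix, and we let $M=P/d$ act on the untouched half of a Choi state. Forward queries preserve the condition $P\succeq0$. Under that condition, they never increase the expectation of $(M+\kappa)^{-1}$, for any $\kappa>0$.

**From the monotone to analyticity.** We construct a wave function for $H$ whose momentum is positive and whose samples obey the norm promise with high probability. On the resulting pseudo-Choi states, $M$ converges to a weighted projection onto the Hardy space. The garbage contributes only $O((t_{\rm total}+1)/d^2)$ to the expectation of $M$. When this term vanishes, monotonicity becomes a classical criterion for a function on an interval to extend to a Schur function.

### 1.4 Discussion

Preparing a referenceless pseudo-Choi state from a block encoding succeeds with probability proportional to $\alpha^{-2}$. Theorem 1.4 shows that, in time $o(m)$, this route loses a factor $\Theta(\log^2(1/\epsilon))$ when time reversal is removed. This is a statement about block encodings, and it does not by itself give a lower bound for Hamiltonian learning. We leave the following questions open.

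1. What is the constant in the $\Omega(m)$ bound? Our proof uses compactness and gives no explicit value. We also do not determine the cost at $\epsilon=\delta(f)$.
2. If a total time $\tau$ of reversed evolution is allowed, is the threshold $\delta(e^{-i\tau x}f)$?
3. What is the right statement for geometrically local Hamiltonians? Our hard instances are dense Hamiltonians on about $\log_4m$ qubits.

## 2 Background

### 2.1 Notation

Logarithms are natural, and inner products are conjugate-linear in the first argument. Let $\mathrm{Herm}_d$ be the real space of $d\times d$ Hermitian matrices. Fix a basis $E_1,\dots,E_{d^2}$ with $\operatorname{tr}(E_aE_b)=\delta_{ab}$. Every complex $d\times d$ matrix $X$ satisfies
$$\sum_a\operatorname{tr}(E_aX)E_a=X,\qquad\sum_aE_aXE_a=\operatorname{tr}(X)I.\tag{2}$$
We write $\partial_X$ for the derivative in the direction $X\in\mathrm{Herm}_d$, and $\partial_a=\partial_{E_a}$. The empirical eigenvalue distribution of $H$ is $\mu_H$.

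A *forward polynomial* is a finite sum $\sum_jc_je^{-is_jx}$ with all $s_j\ge0$. These form an algebra. Since $(1-e^{-isx})/(is)\to x$ as $s\to0$, they are uniformly dense in the continuous functions on any compact interval.

### 2.2 Hardy spaces

Let $\mathsf H^2$ and $\mathsf H^\infty$ be the Hardy spaces of $\mathbb C_-$. Thus $\mathsf H^2$ consists of the functions $\int_0^\infty k(s)e^{-ixs}ds$ with $k\in L^2$. Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R)$ onto $\mathsf H^2$. For $z\in\mathbb C_-$,
$$(\Pi u)(z)=\frac1{2\pi i}\int\frac{u(y)}{z-y}\,dy.\tag{3}$$
If $u\in C_c^\infty$, then $\Pi u$ is smooth up to the real line, and it vanishes at infinity together with its derivatives. If $u$ is also real, then $\operatorname{Re}\Pi u=u/2$ on $\mathbb R$.

We use three standard facts [Gar07, RR85].

- A nonzero function in $\mathsf H^2$ or $\mathsf H^\infty$ cannot vanish on a real set of positive measure.
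- The class $\mathcal S$ is weak-$*$ compact in $L^\infty(\mathbb R)$. In particular, the minimum defining $\delta(f)$ is attained.
- A contraction on $\mathsf H^2$ that commutes with multiplication by $e^{-ixt}$ for all $t\ge0$ is multiplication by a Schur function.

The following criterion belongs to the theory of Rosenblum and Rovnyak [RR85, Chapter 2]. We include a proof of the form we need.

**Proposition 2.1.** *Let $J$ be a bounded interval and $F\in L^\infty(J)$. Suppose that*
$$|\langle u',F\,\Pi u\rangle|\le\|\Pi u'\|\,\|\Pi u\|\qquad\text{for all }u,u'\in L^2(J).$$
*Then $F$ agrees almost everywhere on $J$ with a Schur function.*

*Proof.* The space $\Pi L^2(J)$ is dense in $\mathsf H^2$, because a function orthogonal to it vanishes on $J$. The hypothesis therefore gives $\|\Pi(\bar Fu')\|\le\|\Pi u'\|$. Hence $C:\Pi u'\mapsto\Pi(\bar Fu')$ extends to a contraction on $\mathsf H^2$.

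For $t\ge0$, the adjoint of multiplication by $e^{-ixt}$ on $\mathsf H^2$ sends $\Pi u$ to $\Pi(e^{ixt}u)$. It therefore commutes with $C$, and so $C^*$ is multiplication by some $S\in\mathcal S$. For $h\in\mathsf H^2$ and $u'\in L^2(J)$ we obtain $\langle u',Sh\rangle=\langle C\Pi u',h\rangle=\langle u',Fh\rangle$. Thus $S=F$ on $J$. ∎

## 3 Block encodings from forward evolution

In this section we prove items 1 and 3 of Theorem 1.3.

### 3.1 Controlization and signal processing

We first remove the need for controlled queries. The next lemma is a coherent form of Pauli-twirl controlization [OKTM23, Zha25]. A block-encoded version also appears in [KK26].

**Lemma 3.1.** *Let $s>0$. A circuit using controlled forward evolutions of total time $T$ can be block encoded to error $Ts/2$ by a forward circuit of the same total time. The evolutions are divided into steps of length at most $s$, each using $O(n)$ extra gates.*

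*Proof.* For a step of length $s'\le s$, prepare a fresh register in the uniform superposition over Pauli operators $Q$. Conjugate $e^{-iHs'}$ by $Q$ when the control is $0$, and then undo the preparation. The zero block is
$$|1\rangle\langle1|\otimes e^{-iHs'}+|0\rangle\langle0|\otimes2^{-n}\operatorname{tr}(e^{-iHs'})I.$$
Since $\operatorname{tr}H=0$ and $\|H\|\le1$, this is within $s'^2/2$ of the controlled evolution. The blocks of successive steps multiply, so their errors add. ∎

**Proposition 3.2 ([MW24]).** *Let $p$ be a polynomial with $|p|\le1$ on the unit circle. There is a circuit with $\deg p$ controlled queries to $U$, no queries to $U^\dagger$, and $O(1+\deg p)$ single-qubit gates, whose zero block is $p(U)$ for every unitary $U$.*

Together these block encode $p(e^{-i\tau H})$ to any accuracy in evolution time $\tau\deg p$.

### 3.2 Above the threshold

Write $h_\tau(x)=(2/\tau)\tan(\tau x/2)$. For $|x|\le2$ and $0<\tau\le1$ we have $h_\tau(x)=x+O(\tau^2)$.

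**Lemma 3.3.** *Let $S\in\mathcal S$, let $\eta,\tau\in(0,1)$, and let $\ell\ge1$ be an integer. There are a polynomial $p$ and a symmetric continuous random variable $Y$ such that*
$$p(e^{-i\tau x})=\mathbb E\,S\Bigl(\frac{h_\tau(x-Y)}{1+2\eta}\Bigr),\qquad\tau\deg p\le\frac{10\ell}\eta,\qquad\Pr(|Y|>\eta)\le\pi4^{-\ell}.$$
*In particular, $|p|\le1$ on the unit circle.*

*Proof.* With $\omega=e^{-i\tau x}$ we have $h_\tau(x)=\frac2{i\tau}\frac{1-\omega}{1+\omega}$. As a function of $\omega$, this maps the unit disk onto $\mathbb C_-$. Hence the Fourier series of $S(h_\tau(x)/(1+2\eta))$ contains only nonnegative powers of $\omega$.

Let $N=\lceil10/(\tau\eta)\rceil$. Give $Y$ the density on $[-\pi/\tau,\pi/\tau]$ proportional to the Jackson-type kernel
$$\Bigl(\frac{\sin(N\tau y/2)}{N\sin(\tau y/2)}\Bigr)^{2\ell}.$$
This is a trigonometric polynomial of degree $\ell(N-1)$. The convolution is therefore a polynomial in $\omega$ of at most that degree.

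Put $y_0=\pi/(N\tau)\le\pi\eta/10$. The ratio in parentheses has modulus at most $y_0/|y|$, and it is at least $2/\pi$ when $|y|\le y_0$. Integrating gives $\Pr(|Y|>\eta)\le(\pi/2)^{2\ell}(y_0/\eta)^{2\ell-1}\le\pi4^{-\ell}$. ∎

*Proof of Theorem 1.3, item 1.* Apply Lemma 3.3 to a minimizer $S$ for $\delta(f)$. Take $\tau$ small compared with $\eta$. If $|x|\le1$ and $|Y|\le\eta$, the argument of $S$ then lies in $[-1,1]$ and is within $O(\eta)$ of $x$. By the uniform continuity of $f$, we can choose $\eta,\tau,\ell$, depending only on $f$ and $\epsilon$, so that
$$\max_{|x|\le1}|p(e^{-i\tau x})-f(x)|<\epsilon.$$
Now apply Proposition 3.2, and Lemma 3.1 with a sufficiently small constant $s$. ∎

### 3.3 Below the threshold

We use group averaging to reverse the evolution, as in [JWB02, OKSM24]. Choosing the group at random means that only $m$ needs to be known.

*Proof of Theorem 1.3, item 3.* Extend $f$ to a continuous $2\pi$-periodic function bounded by $1$. By Fejér's theorem, there are an integer $K$ and a polynomial $p$, bounded by $1$ on the circle, with $|f(x)-e^{iKx}p(e^{-ix})|\le\epsilon/4$. We can block encode $p(e^{-iH})$ to error $\epsilon/4$ in constant time. It remains to block encode $e^{iKH}$ to error $\epsilon/2$.

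Draw $k=\lceil\log_2(8m/\epsilon)\rceil$ independent uniform Pauli operators $Q_1,\dots,Q_k$. For $c\in\{0,1\}^k$, put $Q^c=\prod_jQ_j^{c_j}$. For a Pauli operator $E\ne I$, the sum $\sum_cQ^cE(Q^c)^\dagger$ vanishes unless $E$ commutes with every $Q_j$, which happens with probability $2^{-k}$. So with probability at least $1-\epsilon/8$,
$$\sum_{c\ne0}Q^cH(Q^c)^\dagger=-H.$$
A sufficiently fine product formula evolves under the left side for time $K$, with error at most $\epsilon/4$. It uses evolution time $K(2^k-1)=O(m)$.

Finally, hold the $Q_j$ in uniform superposition and undo its preparation at the end. The zero block is the average of these product formulas. It is within $\epsilon/4+2\cdot\epsilon/8$ of $e^{iKH}$. ∎

## 4 A monotone for forward circuits

In this section $H$ ranges over all of $\mathrm{Herm}_d$. A forward circuit is defined for every such $H$, whether or not $H$ satisfies the promise.

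Let $\mathcal L$ be the Hilbert space of square-integrable functions $\zeta$ that assign to each $H$ a linear map $\zeta(H):\mathbb C^d\to\mathbb C^d\otimes W$. The inner product is
$$\langle\xi,\zeta\rangle=\int\frac1d\operatorname{tr}\bigl(\xi(H)^\dagger\zeta(H)\bigr)\,dH.$$
One may view $\zeta$ as a superposition over $H$ of the unnormalized pseudo-Choi states $(\zeta(H)\otimes I)|\Omega\rangle$, where $|\Omega\rangle$ is maximally entangled. A forward circuit acts by $(B\zeta)(H)=B(H)\zeta(H)$. Right multiplication acts on the half of $|\Omega\rangle$ that the circuit does not touch.

**Definition 4.1.** For $P\in\mathrm{Herm}_d$, let
$$\widehat\zeta(P)=(2\pi)^{-d^2/2}\int\zeta(H)e^{i\operatorname{tr}(PH)}dH.$$
Let $\mathcal L_+$ be the subspace on which $\widehat\zeta$ is supported in the cone $\{P\succeq0\}$. The *momentum operator* $M$ is defined by $\widehat{M\zeta}(P)=\widehat\zeta(P)P/d$.

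The operator $M$ is self-adjoint, and its restriction to $\mathcal L_+$ is nonnegative. If $\zeta$ has square-integrable first derivatives, then
$$M\zeta=\frac id\sum_a(\partial_a\zeta)E_a.\tag{4}$$

**Theorem 4.2 (Monotonicity).** *Every forward circuit $B$ maps $\mathcal L_+$ into itself. For all $\zeta\in\mathcal L_+$ and $\kappa>0$,*
$$\|(M+\kappa)^{-1/2}B\zeta\|\le\|(M+\kappa)^{-1/2}\zeta\|.$$

*Proof.* The gates $V_j$ preserve $\mathcal L_+$ and commute with $M$. So it suffices to treat $\zeta_s=e^{-iHs}\zeta$ for $s\ge0$. By density we may assume that $\zeta$ is a Schwartz function. Then so is $\zeta_s$, because all derivatives of $H\mapsto e^{-iHs}$ are bounded.

The Fourier transform of the Schrödinger equation is $\partial_s\widehat\zeta_s=-\sum_aE_a\,\partial_a\widehat\zeta_s$. Let $R(P)$ be a smooth $\mathrm{Herm}_d$-valued function that is bounded along with its first derivatives. Integration by parts gives
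$$\frac d{ds}\int\operatorname{tr}\bigl(\widehat\zeta_sR\,\widehat\zeta_s^{\,\dagger}\bigr)dP=\sum_a\int\operatorname{tr}\bigl(E_a\widehat\zeta_s(\partial_aR)\widehat\zeta_s^{\,\dagger}\bigr)dP.\tag{5}$$

First take $R=h(\langle u|P|u\rangle)I$. Here $u\in\mathbb C^d$, and $h$ is a smooth nonincreasing function that is positive on $(-\infty,0)$ and zero on $[0,\infty)$, with $h$ and $h'$ bounded. By (2), the right side of (5) is
$$\int h'(\langle u|P|u\rangle)\operatorname{tr}\bigl((|u\rangle\langle u|\otimes I)\widehat\zeta_s\widehat\zeta_s^{\,\dagger}\bigr)dP\le0.$$
The integral on the left of (5) is nonnegative and starts at zero, so it stays zero. As $u$ is arbitrary, $\zeta_s\in\mathcal L_+$.

Next take $R=(P/d+\kappa)^{-1}$ near the cone, cut off smoothly away from it. On the cone, $\partial_aR=-RE_aR/d$. Expand $\widehat\zeta_sR=\sum_jY_j\otimes|j\rangle$ in an orthonormal basis of $W$. By (2), the right side of (5) is
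$$-\frac1d\int\sum_{j,a}\operatorname{tr}(E_aY_jE_aY_j^\dagger)\,dP=-\frac1d\int\sum_j|\operatorname{tr}Y_j|^2\,dP\le0.$$
This proves the inequality. ∎

**Corollary 4.3.** *If $\xi,\zeta\in\mathcal L_+$ lie in the domain of $M$, then*
$$|\langle\xi,BM\zeta\rangle|^2\le\langle\xi,M\xi\rangle\,\langle\zeta,M\zeta\rangle.$$

*Proof.* By Cauchy–Schwarz and Theorem 4.2,
$$|\langle\xi,B(M+\kappa)\zeta\rangle|\le\|(M+\kappa)^{1/2}\xi\|\,\|(M+\kappa)^{-1/2}B(M+\kappa)\zeta\|\le\|(M+\kappa)^{1/2}\xi\|\,\|(M+\kappa)^{1/2}\zeta\|.$$
Let $\kappa\to0$. ∎

To apply this we need a supply of vectors in $\mathcal L_+$. Call a bounded scalar function on $\mathrm{Herm}_d$ *forward* if multiplication by it preserves $\mathcal L_+$. Forward functions form an algebra that is closed under bounded pointwise limits.

**Lemma 4.4.** *The following functions of $H$ are forward:*

1. *the entries of $e^{-iHt}$ for $t\ge0$;*
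2. *the entries of $w(H)$, if $w$ is analytic on $\mathbb C_-$ and continuous on its closure, including at infinity.*

*Moreover, a square-integrable forward function has Fourier transform supported in $\{P\succeq0\}$.*

*Proof.* Item 1 follows from Theorem 4.2. It implies the claim for $(I+iH)^{-1}=\int_0^\infty e^{-t}e^{-iHt}dt$. The map $z\mapsto(1+iz)^{-1}$ takes $\mathbb C_-$ onto a disk. Each $w$ in item 2 is therefore a uniform limit of polynomials in $(1+iz)^{-1}$.

For the last claim, take a Schwartz function $\beta$ with $\beta(0)=1$ and with $\widehat\beta$ supported in the cone. If $\Psi$ is forward and square-integrable, then $\Psi(H)\beta(H/k)$ has Fourier support in the cone and converges to $\Psi$ in $L^2$ as $k\to\infty$. ∎

## 5 The lower bound

Here we prove item 2 of Theorem 1.3. All limits are taken as $d\to\infty$.

### 5.1 The hard ensemble

Fix $0<r<r'<1$ and put $J=[-r,r]$. Let $\rho$ be a smooth even probability density that is positive on $(-r,r)$ and zero elsewhere. Let $\chi\in C_c^\infty(\mathbb R)$ satisfy $0\le\chi\le1$, with $\chi(x)=1$ exactly when $|x|\le r'$. On the closed lower half-plane define
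$$w_0(z)=\exp\Bigl(-\int\log(z-y)\rho(y)\,dy\Bigr),\qquad w_1=\exp(2\Pi\chi-1),\qquad w=w_0^{\,d}\,w_1^{\lceil\sqrt d\rceil}.$$
The factor $w_0$ fixes the limiting spectrum. The factor $w_1$ suppresses outlying eigenvalues, since $|w_1|=e^{\chi-1}$ on $\mathbb R$.

Let $\Psi(H)$ be proportional to $\det w(H)$, with $\int|\Psi|^2dH=1$. Probabilities and expectations below refer to the density $|\Psi|^2$. The eigenvalues of $H$ then have density proportional to
$$\prod_{j<k}(x_j-x_k)^2\prod_j|w(x_j)|^2.\tag{6}$$
This is integrable because $w(x)=O(|x|^{-d})$, so the normalization is possible. By Lemma 4.4, $\widehat\Psi$ is supported in the cone.

**Lemma 5.1.** *We have $\Pr(\|H\|\le r')\to1$, and $\mu_H\to\rho$ weakly in probability.*

*Proof.* Consider (6) with $|w|^2$ replaced by a general weight $\omega=|w_0|^{2d}k_d$. Assume that $0<k_d\le1$, that $k_d=1$ on $[-r',r']$, and that $k_d\to0$ pointwise outside this interval. Our ensemble has this form. The expected number of eigenvalues per unit length is given by the Christoffel formula
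$$K_d(x)=\omega(x)\sup_{\deg p<d}\frac{|p(x)|^2}{\int|p|^2\omega}.$$

Because $\int\rho=1$, the function $w_0$ extends analytically to $\mathbb C\setminus J$. Its boundary values on the two sides of $J$ are complex conjugates. If $\deg p<d$, then $u=pw_0^d$ is analytic off $J$ and vanishes at infinity. For real $|x|>r$, Cauchy's formula on a contour collapsing onto $J$ gives
$$|u(x)|\le\frac1{\pi(|x|-r)}\int_J|u|\le\frac1{|x|-r}\Bigl(\int|p|^2\omega\Bigr)^{1/2}.$$
Hence $K_d(x)\le k_d(x)/(|x|-r)^2$. By dominated convergence, the expected number of eigenvalues outside $[-r',r']$ tends to zero. This proves the first claim.

All these ensembles have the same law conditioned on $\|H\|\le r'$. So it suffices to prove the second claim for one of them. Choose $\omega=e^{-dV}$, where
$$V(x)=2\int\log|x-y|\,\rho(y)\,dy+\operatorname{dist}(x,[-r',r'])^2.$$
For a continuous potential with quadratic growth, $\mu_H$ converges in probability to the unique minimizer of $\int V\,d\mu-\iint\log|x-y|\,d\mu\,d\mu$ [AGZ10, Theorem 2.6.1 and Lemma 2.6.2]. The function $V(x)-2\int\log|x-y|\rho(y)dy$ is zero on the support of $\rho$ and nonnegative elsewhere. These Euler–Lagrange conditions identify $\rho$ as the minimizer [ST97, Theorem I.3.3]. ∎

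### 5.2 The momentum of a pseudo-Choi state

For a forward polynomial $\varphi$, define
$$\Gamma\varphi=2\pi\,\Pi(\rho\varphi),\qquad\|\varphi\|_*^2=\int\bar\varphi\,(\Gamma\varphi)\,\rho=2\pi\|\Pi(\rho\varphi)\|^2.$$

**Lemma 5.2.** *Let $\varphi$ be a fixed forward polynomial. Then $\zeta=\Psi\,\varphi(H)\otimes|0\rangle$ lies in $\mathcal L_+$ and in the domain of $M$, and*
$$M\zeta=\Psi\,(\Gamma_H\varphi)(H)\otimes|0\rangle,\qquad(\Gamma_H\varphi)(x)=\frac{i\,w'(x)}{d\,w(x)}\varphi(x)+i\int\frac{\varphi(x)-\varphi(y)}{x-y}\,d\mu_H(y).$$
*The quantity $\sup_{x\in\mathbb R}|\Gamma_H\varphi-\Gamma\varphi|$ is bounded uniformly in $H$ and $d$, and it tends to zero in probability.*

*Proof.* Membership in $\mathcal L_+$ follows from Lemma 4.4. By (3), uniformly on $\mathbb R$,
$$\frac{i\,w'}{d\,w}=2\pi\,\Pi\rho+O(d^{-1/2}).\tag{7}$$
We have $\partial_a\Psi=\Psi\operatorname{tr}(E_a(w'/w)(H))$. In particular, $\zeta$ has square-integrable derivatives, and (4) applies. By (2), the derivatives of $\Psi$ produce the first term of $\Gamma_H\varphi$.

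For the second term, it suffices to take $\varphi(x)=e^{-itx}$. Duhamel's formula and (2) give
$$\sum_a(\partial_ae^{-itH})E_a=-i\int_0^te^{-i(t-s)H}\operatorname{tr}(e^{-isH})\,ds.$$
This is $d$ times the function $x\mapsto\int\frac{\varphi(x)-\varphi(y)}{x-y}d\mu_H(y)$, applied to $H$.

The difference quotient of $\varphi$ is bounded and Lipschitz in $y$, uniformly in $x$. By Lemma 5.1 and (3), the second term therefore converges in probability, uniformly in $x$, to
$$i\int\frac{\varphi(x)-\varphi(y)}{x-y}\rho(y)\,dy=-2\pi\varphi\,\Pi\rho+2\pi\,\Pi(\rho\varphi).$$
Adding $\varphi$ times (7) leaves $\Gamma\varphi$. ∎

### 5.3 Accounting for the garbage

Fix a sequence of forward circuits with $d\to\infty$ and total times $T=o(d^2)$. For a bounded continuous function $\theta$, define the ancilla vector
$$v_\theta(H)=\frac1d\operatorname{tr}_{\rm sys}\bigl(A(H)\theta(H)\bigr)\in W.$$
Evaluating the partial trace in an eigenbasis of $H$ shows that $\|v_\theta(H)\|\le\int|\theta|\,d\mu_H$. Writing $\|v\|_\Psi^2=\mathbb E\|v(H)\|^2$, we get
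$$\limsup\|v_\theta\|_\Psi\le\int|\theta|\rho.\tag{8}$$

**Lemma 5.3.** *For all forward polynomials $\varphi$ and $\psi$,*
$$\limsup\|v_{\bar\psi\,\Gamma\varphi}\|_\Psi\le\|\psi\|_*\|\varphi\|_*.$$

*Proof.* Put $\theta_*=\bar\psi\,\Gamma\varphi$. Given $\eta>0$, choose a forward polynomial $\theta$ with $\int|\theta-\theta_*|\rho\le\eta$, and let $v=v_\theta$. The components of $v$ are forward functions. Duhamel's formula gives $\|\partial_XA(H)\|\le T\|X\|$. Hence
$$\|v(H)\|\le C,\qquad\|\partial_Xv(H)\|\le C(T+1)\|X\|,\tag{9}$$
where $C$ depends only on $\theta$.

We apply Corollary 4.3 to
$$\zeta=\Psi\,\varphi(H)\otimes|0\rangle,\qquad\xi=\Psi\,\psi(H)\otimes v(H).$$
Both lie in $\mathcal L_+$ and have square-integrable derivatives. Lemmas 5.1 and 5.2 give
$$\langle\zeta,M\zeta\rangle=\|\varphi\|_*^2+o(1),\qquad\langle\xi,BM\zeta\rangle=\mathbb E\langle v,v_{\theta_*}\rangle+o(1).$$
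For $\xi$, the derivative in (4) also acts on $v$. With $X=\psi(H)^\dagger\psi(H)$, identity (2) yields
$$\langle\xi,M\xi\rangle=\mathbb E\Bigl[\|v\|^2\int\bar\psi\,\Gamma_H\psi\,d\mu_H\Bigr]+\frac i{d^2}\,\mathbb E\langle v,\partial_Xv\rangle.$$
By (9), the last term is $O((T+1)/d^2)=o(1)$. This is the only place where we use the bound on the evolution time. It follows that $\langle\xi,M\xi\rangle=\|v\|_\Psi^2\|\psi\|_*^2+o(1)$.

Let $a=\limsup\|v\|_\Psi$. By (8), $\limsup\|v-v_{\theta_*}\|_\Psi\le\eta$. Corollary 4.3 therefore gives $a(a-\eta)\le a\|\psi\|_*\|\varphi\|_*$. So $\limsup\|v_{\theta_*}\|_\Psi\le a+\eta\le\|\psi\|_*\|\varphi\|_*+2\eta$. Let $\eta\to0$. ∎

### 5.4 Extracting a Schur function

**Theorem 5.4.** *Suppose that along some sequence $d\to\infty$ there are weak $(1,\epsilon)$-block encodings of $f(H)$, valid for all traceless $H$ with $\|H\|\le1$, with $t_{\rm total}=o(d^2)$. Then $\delta(f)\le\epsilon$.*

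*Proof.* Let $\bar h=\operatorname{tr}(H)/d$, and let $\mathcal G$ be the event that $\|H\|\le r'$ and $|\bar h|\le1-r'$. Since $\rho$ is even, Lemma 5.1 shows that $\bar h\to0$ in probability and $\Pr(\mathcal G)\to1$.

On $\mathcal G$, the matrix $H_0=H-\bar hI$ satisfies the promise, and $A(H)$ equals $A(H_0)$ up to a phase. So there is a unit vector $\gamma_H$ with
$$\|(I\otimes\langle\gamma_H|)A(H)-f(H_0)\|\le\epsilon+1/d.$$
The slack $1/d$ lets us choose $\gamma_H$ measurably from a countable dense set.

Define $\nu_d(\theta)=\mathbb E[\mathbf 1_{\mathcal G}\langle\gamma_H,v_\theta(H)\rangle]$. This is a functional of norm at most $1$ on $C[-1,1]$. Hölder's inequality gives
$$\Bigl|\nu_d(\theta)-\mathbb E\Bigl[\mathbf 1_{\mathcal G}\int f(x-\bar h)\theta(x)\,d\mu_H(x)\Bigr]\Bigr|\le(\epsilon+1/d)\,\mathbb E\Bigl[\mathbf 1_{\mathcal G}\int|\theta|\,d\mu_H\Bigr].$$
Let $\nu$ be a subsequential weak-$*$ limit. Then $|\nu(\theta)-\int f\theta\rho|\le\epsilon\int|\theta|\rho$. By $L^1$–$L^\infty$ duality, $\nu(\theta)=\int F\theta\rho$ for a function $F$ with $|F-f|\le\epsilon$ almost everywhere on $J$.

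Now take $\theta=\bar\psi\,\Gamma\varphi$. Since $|\nu_d(\theta)|\le\|v_\theta\|_\Psi$, Lemma 5.3 gives
$$|\langle\rho\psi,F\,\Pi(\rho\varphi)\rangle|\le\|\Pi(\rho\psi)\|\,\|\Pi(\rho\varphi)\|.$$
The functions $\rho\varphi$ are dense in $L^2(J)$, because $\rho>0$ almost everywhere on $J$. By Proposition 2.1, some $S_r\in\mathcal S$ is within $\epsilon$ of $f$ on $[-r,r]$. A weak-$*$ limit of the $S_r$ as $r\to1$ is within $\epsilon$ of $f$ on $[-1,1]$. ∎

*Proof of Theorem 1.3, item 2.* Let $\epsilon<\delta(f)$. By Theorem 5.4, there are $c>0$ and $d_0$ such that unrestricted Hamiltonians in dimension $d\ge d_0$ require $t_{\rm total}\ge cd^2$.

Given $m$, let $k$ be the largest integer with $4^k\le m+1$. If $H'$ is a traceless $k$-qubit Hamiltonian of norm at most $1$, then $H'\otimes I\in\mathcal H_{n,m}$ and $f(H'\otimes I)=f(H')\otimes I$. Treating the other $n-k$ qubits as ancillas gives a weak block encoding in dimension $2^k$. Hence $t_{\rm total}\ge c\,4^k\ge cm/4$ for all large $m$. ∎

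By Lemma 3.1 with sufficiently small $s$, the same conclusion holds for circuits with controlled forward queries.

## 6 The optimal normalization

We now prove Theorem 1.4. We construct an explicit Schur function, and we certify that it is nearly optimal by the standard duality method for extremal problems [Gar07, Chapter IV].

By dilation, $\delta(x/\alpha)$ is the distance from the function $z$ to $\mathcal S$ in $L^\infty[-b,b]$. The target is real, so the reflection $S(z)\mapsto\overline{S(\bar z)}$ lets us work in the **upper** half-plane in Sections 6.1 and 6.2.

### 6.1 A nearly extremal function

For $\operatorname{Im}z>0$, let $\Lambda(z)=\log\frac{z-b}{z+b}$, with imaginary part in $(0,\pi)$. Put $c=\pi/(4\operatorname{artanh}b)$, so that $q=e^{-\pi c}$. Define
$$\Phi(z)=-ie^{ic\Lambda(z)},\qquad D(z)=1+z\Phi(z),\qquad S_*(z)=\frac{z+\Phi(z)}{D(z)}.$$
Then $q\le|\Phi|\le1$. On the real line, $|\Phi(x)|=q$ for $|x|<b$ and $|\Phi(x)|=1$ for $|x|>b$. Our choice of $c$ gives $\Phi(\pm1)=\mp1$.

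**Lemma 6.1.** *The function $S_*$ is a Schur function of the upper half-plane. For $|x|<b$ it satisfies $|S_*(x)-x|\le q/(1-bq)$.*

*Proof.* A zero of $D$ must have $|z|\ge1$. For such $z$ we have $|\operatorname{Re}\Lambda(z)|\le2\operatorname{artanh}(b/|z|)$. So the argument of $z\Phi(z)$ satisfies
$$|\arg(-iz)+c\operatorname{Re}\Lambda(z)|\le\pi/2+\pi/2,$$
with equality only at $z=\pm1$. These are therefore the only zeros of $D$ in the closed half-plane. They are simple, since $D'(\pm1)=\Phi(\pm1)(1\pm ic\Lambda'(\pm1))$ and $\Lambda'(\pm1)$ is real. The numerator $z+\Phi$ vanishes at both.

Near $\pm b$ we have $|D|\ge1-|z|$, and $S_*$ has a finite limit at infinity. Thus $S_*$ is bounded and analytic. On the real line,
$$|D|^2-|x+\Phi|^2=(1-x^2)(1-|\Phi|^2)\ge0,$$
so $|S_*|\le1$. The error bound follows from $S_*-z=(1-z^2)\Phi/D$. ∎

### 6.2 A dual certificate

**Lemma 6.2.** *If a Schur function $S$ satisfies $|S(x)-x|\le\delta$ almost everywhere on $[-b,b]$, then $\delta\ge q(1-b^2)/(1+bq)$.*

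*Proof.* Let $u=D/(1-z^2)$ and $k=u^2/\Phi$. The function $k$ is bounded, analytic, and $O(|z|^{-2})$ at infinity. Hence
$$\int_{\mathbb R}(S_*-S)\,k\,dx=0.$$
For $|x|>b$ we have $(x+\Phi)/\Phi=\bar D$. It follows that $S_*k=|u|^2=|k|$, so the integrand has nonnegative real part there.

For $|x|<b$ we have $(S_*-x)k=u$ and $|k|=|u|^2/q$. Therefore
$$\int_{-b}^b\operatorname{Re}u\,dx\le\frac\delta q\int_{-b}^b|u|^2dx.$$
On this interval $|D-1|\le bq$, which implies $\operatorname{Re}(1/D)\ge1/(1+bq)$. Thus
$$\operatorname{Re}u=|u|^2(1-x^2)\operatorname{Re}\frac1D\ge|u|^2\,\frac{1-b^2}{1+bq},$$
and the claim follows. ∎

### 6.3 Putting the bounds together

*Proof of Theorem 1.4.* Lemmas 6.1 and 6.2 give (1). Since $1/\operatorname{artanh}(1/\alpha)=\alpha+O(1/\alpha)$,
$$\epsilon_*(\alpha)=(1+O(1/\alpha))\,\alpha\,e^{-\pi^2\alpha/4}.$$
By Theorem 1.3, constant time suffices when $\epsilon>\epsilon_*(\alpha)$, and time $\Omega(m)$ is needed when $\epsilon<\epsilon_*(\alpha)$. A normalization can always be increased by rotating an extra ancilla. Solving for $\alpha$ therefore gives the stated infimum.

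For the efficient construction, fix a small $\eta_1>0$. Set
$$\alpha_0=(1+\eta_1)\frac4{\pi^2}\log\frac1\epsilon,\qquad\alpha=(1+2\eta_1)\alpha_0.$$
Lemma 6.1 gives a function $S\in\mathcal S$ within $O(\epsilon^{1+\eta_1})$ of $x/\alpha_0$ on $[-1,1]$. Apply Lemma 3.3 with parameters $\eta_1$, $\tau=\epsilon$, and $\ell=\lceil\log_2(1/\epsilon)\rceil$.

For $|x|\le1$ and $|Y|\le\eta_1$, the averaged quantity is within $O(\epsilon^{1+\eta_1}+\tau^2)$ of $(x-Y)/\alpha$. The term linear in $Y$ averages to zero by symmetry. Hence
$$|p(e^{-i\tau x})-x/\alpha|=O(\epsilon^{1+\eta_1}+\tau^2+4^{-\ell})=O(\epsilon^{1+\eta_1}).$$
Implement $p$ by Proposition 3.2 and Lemma 3.1 with $s=\epsilon^2$. The evolution time is $O(\log(1/\epsilon))$, and the gate count is $\operatorname{poly}(n,1/\epsilon)$. After multiplication by $\alpha$, the total error is $o(\epsilon)$. Choosing $\eta_1$ small in terms of $\eta$ finishes the proof. ∎

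## 7 Simulating functions of the Hamiltonian

### 7.1 Channels and weak block encodings

For unitary targets, weak block encodings describe the same task as channel simulation. This is a case of the continuity of Stinespring dilations [KSW08], and it has a short direct proof.

**Lemma 7.1.** *Let $A:\mathbb C^d\to\mathbb C^d\otimes W$ be an isometry, and let $U$ be a unitary on $\mathbb C^d$. Let $\Delta$ be the diamond-norm distance between their channels, with $W$ traced out. Let $\epsilon$ be the minimum of $\|(I\otimes\langle\gamma|)A-U\|$ over unit vectors $\gamma$. Then $\Delta\le2\sqrt{2\epsilon}$. If $\Delta\le1$, then also $\epsilon\le\sqrt\Delta$.*

*Proof.* We may take $U=I$. Write $K=(I\otimes\langle\gamma|)A$. For the optimal $\gamma$, we have $\|A-I\otimes|\gamma\rangle\|^2=\|2I-K-K^\dagger\|\le2\epsilon$. This gives the first bound.

For the second, apply the channel to a purification of a density matrix $\sigma$. The fidelity with the input is $\|\operatorname{tr}_{\rm sys}(A\sigma)\|^2\ge1-\Delta/2$. The vectors $\operatorname{tr}_{\rm sys}(A\sigma)$ form a compact convex set. Let $\gamma$ be the direction of its shortest element. Then $\operatorname{Re}\operatorname{tr}(K\sigma)\ge1-\Delta/2$ for every $\sigma$. Hence $(K-I)^\dagger(K-I)\preceq2I-K-K^\dagger\preceq\Delta I$. ∎

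### 7.2 Operator monotone functions

We use Löwner's theorem [Löw34] in the following form. A continuous $g:[-1,1]\to\mathbb R$ is operator monotone if and only if there is an analytic function $G$ on $\mathbb C_-$ with $\operatorname{Im}G\le0$ that extends continuously to $g$ on $(-1,1)$.

*Proof of Theorem 1.5.* By Theorem 1.3 and Lemma 7.1, $t$ is cheap if and only if $\delta(e^{-itg})=0$. Equivalently, $e^{-itg}$ is the restriction of some $S_t\in\mathcal S$. The same two results give item 3.

If $g$ is operator monotone, then $S_t=e^{-itG}$ works for every $t\ge0$.

Suppose now that $g$ is not operator monotone. If no positive time is cheap, item 2 holds with $t_0=0$. Otherwise fix a cheap time $t_1>0$, and put $S=S_{t_1}$. By the Poisson formula, $S$ extends continuously to $(-1,1)$, where it equals $e^{-it_1g}$.

If $S$ had no zeros in $\mathbb C_-$, then a branch of $G=(i/t_1)\log S$ would extend $g$ and satisfy $\operatorname{Im}G\le0$. This contradicts Löwner's theorem. So $S$ has zeros. Let $k$ be the greatest common divisor of their multiplicities. Then $S$ has an analytic $k$th root, which we can choose to equal $e^{-it_1g/k}$ on $(-1,1)$. Its powers lie in $\mathcal S$, so every nonnegative integer multiple of $t_0=t_1/k$ is cheap.

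Conversely, let $t$ be cheap. On a small half-disk around $0$, boundary uniqueness shows that $S_t$ is a branch of $S^{t/t_1}$. Hence $S_t'/S_t=(t/t_1)S'/S$ throughout $\mathbb C_-$. Comparing residues, $t/t_1$ times each multiplicity is an integer. So $t$ is a multiple of $t_0$. This proves items 1 and 2. ∎

To check the examples in the introduction, note that the extension $S_t$ is unique. The functions $e^{-itz^3}$ and $e^{-ite^z}$ are unbounded on $\mathbb C_-$ for every $t>0$. The function $e^{-it\arctan z}=\bigl(\frac{1-iz}{1+iz}\bigr)^{t/2}$ is analytic at $z=-i$ exactly when $t/2$ is a nonnegative integer, and in that case it lies in $\mathcal S$.

### 7.3 Long times at fixed error

Theorem 1.5 fixes the time and asks for every accuracy. In the opposite regime, ordinary monotonicity takes the place of operator monotonicity.

**Proposition 7.2.** *Let $g$ be real and smooth near $[-1,1]$, and let $t\to\infty$. If $g'>0$ on $[-1,1]$, then $\delta(e^{-itg})=O(1/t)$. If $g'(x_0)<0$ for some $x_0\in(-1,1)$, then $\delta(e^{-itg})\to1$.*

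*Proof.* In the first case, take a smooth cutoff $0\le\chi\le1$ that equals $1$ on $[-1,1]$ and has compact support in the region where $g'>0$. Write $\chi e^{-itg}=\int k_t(s)e^{-ixs}ds$. For $s\le0$, the phase $sx-tg(x)$ has derivative of magnitude $\Omega(|s|+t)$ on this support. Two integrations by parts give $k_t(s)=O((|s|+t)^{-2})$. Discarding the part with $s<0$ therefore changes the function by $O(1/t)$ uniformly. It leaves an element of $\mathsf H^\infty$ of norm $1+O(1/t)$, which we rescale.

In the second case, let $S_t$ be minimizers, and pass to a sequence along which $\delta(e^{-itg})$ tends to its limit inferior $\delta_0$. Let $S$ be a weak-$*$ limit of the Schur functions $y\mapsto e^{itg(x_0)}S_t(x_0+y/t)$. With $c=-g'(x_0)>0$, we have $|S(y)-e^{icy}|\le\delta_0$ almost everywhere on $\mathbb R$. Hence $|S(z)e^{-icz}-1|\le\delta_0$ on $\mathbb C_-$. Letting $\operatorname{Im}z\to-\infty$ gives $\delta_0\ge1$. The choice $S=0$ shows that the threshold never exceeds $1$. ∎
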